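# LOCAL SENSITIVITY IN DECISION TREE ENSEMBLES: A TIGHT TRADE-OFF BETWEEN MILP SIZE AND BRANCH-AND-BOUND SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local sensitivity asks whether changing $k$ designated features of a given input can flip the prediction of a decision tree ensemble (DTE). If each of these features is split into $N$ intervals, the question can be decided by enumerating $N^k$ regions, or by solving a mixed-integer linear program (MILP). In this work, we determine, for every fixed $k\ge3$, how much branch-and-bound on a strengthened MILP can gain over enumeration in the worst case. We allow arbitrary continuous variables and constraints, provided they do not depend on the leaf values. We also allow any number of integer variables, provided each is a sum of functions of single features, as the usual guard variables are. For trees of depth three, we prove that every such polynomial-size encoding with $p$ variables needs $\Omega(N^k/(p\log^kN))$ branch-and-bound leaves on some ensemble. This holds even with arbitrary integer disjunctions and with all globally valid cuts of constant support. For branching on single guards, the bound already holds at depth two. We give encodings that match both bounds up to the logarithmic factor. The results use no complexity assumptions.

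## 1 INTRODUCTION

Decision tree ensembles are standard models for tabular data, and their verification is often delegated to MILP solvers. Anonymous (2026) recently introduced one such verification problem, *local sensitivity*. It asks whether perturbing only a set $\mathcal S$ of features, near a given input, can change the classification. That work proves W[1]-hardness in $k=|\mathcal S|$ from depth two onwards, and gives two algorithms. The first, REGENUM, visits all the regions cut out by the thresholds. The second solves an MILP with a binary variable for each guard. In the reported experiments, enumeration often times out at $k=10$, whereas the MILP scales.

This raises the question of how far the MILP approach can be pushed. One can strengthen the encoding with extra variables and inequalities. One can also strengthen the search, by branching on integer combinations of guards and adding cuts. Existing lower-bound techniques address these two options separately.

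In this paper, we bound their combined power. Suppose each feature in $\mathcal S$ is split into $N$ intervals. We consider encodings in which the leaf values enter only through the expression for the score. We call an encoding *additive* if each integer variable is a sum of functions of single features. The MILP of Anonymous (2026) is additive, and so are one-hot and logarithmic encodings of the features. For every fixed $k\geq3$, our contributions are:

- For depth three, every polynomial-size additive encoding with $p$ variables needs $\Omega(N^k/(p\log^kN))$ branch-and-bound leaves in the worst case. The disjunctions may have arbitrary support and coefficients, and may depend on the leaf values (Theorem 2).
- For branching on single guards, the same bound holds at depth two (Theorem 3).
- Both bounds remain $N^{k-o(1)}/p$ if the encoding has $2^{N^{o(1)}}$ inequalities and the solver may add any globally valid cuts with $N^{o(1)}$ nonzero coefficients (Corollary 4).
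- For depth $D\le k$ and every budget $N^D\le P\le N^k$, there is an additive encoding of size $O(P)$ that needs only $O(N^k/P)$ leaves (Theorem 5).

Thus, in this model, the best achievable product of encoding size and search size is the number of regions visited by REGENUM, up to a polylogarithmic factor.

**Related Work.** MILP encodings of DTEs were developed by Kantchelian et al. (2016) and Mišić (2020), and extended to sensitivity by Varshney et al. (2026). For fixed $k$, local sensitivity is a form of the depth problem for boxes. The fine-grained lower bounds of Backurs et al. (2016) and Gorbachev & Künnemann (2023) for that problem assume the weighted clique and hyperclique hypotheses. Recent preprints refute both (Alman & Vassilevska Williams, 2026; Fischer, 2026), which adds to the interest of unconditional bounds.

Lower bounds for branch-and-bound with general disjunctions are known for particular formulations (Dadush & Tiwari, 2020; Dey & Shah, 2022; Dey et al., 2023; Gläser & Pfetsch, 2024). Lower bounds over all formulations are known for linear programs (Fiorini et al., 2015; Braun et al., 2015). The closest work is that of Cevallos et al. (2018) and Schade et al. (2024), who extend such bounds to MILPs. They eliminate $r$ integer variables at the price of a factor $(1+r/\delta)^{O(r)}$ in size and an error $\delta$. With about $kN$ guard variables, this factor already exceeds $N^k$. To our knowledge, no earlier result bounds the search over all strengthenings of the guard encoding.

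Our proof borrows several ideas. Passing from a linear program to nonnegative slack functions is due to Yannakakis (1991). Shifted squares appear as hard slack functions in Braun et al. (2015). Sunflowers were applied to table-lookup gadgets by Lovett et al. (2022). Setting aside a few entries of a random table, so that the rest still looks random to a party with advice, is the presampling idea of Unruh (2007).

## 2 PRELIMINARIES

Throughout, $k\ge3$ is fixed, $N\ge3$, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$. We write $[N]=\{0,\dots,N-1\}$.

**Decision Tree Ensemble.** A decision tree has a *guard* $f<t$ at each inner node and a real value at each leaf. The *score* $\mathcal E^{\mathsf{raw}}(x)$ of an ensemble $\mathcal E$ is the sum of the values of the leaves that $x$ reaches. The probability of class 1 is $\mathsf{Sigmoid}(\mathcal E^{\mathsf{raw}}(x))$. The *skeleton* of $\mathcal E$ is its list of trees with the leaf values erased.

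**Local Sensitivity.** Fix a gap $g\in[0,1/2)$ and let $\gamma=\mathsf{Sigmoid}^{-1}(1/2+g)\ge0$. We consider inputs $v$ with $\mathcal E^{\mathsf{raw}}(v)<-\gamma$. Then $\mathcal E$ is *locally $(g,\mathcal S,\varepsilon)$-sensitive at $v$* if some $x$ agrees with $v$ outside $\mathcal S$, has $\|x-v\|_\infty\le\varepsilon$, and has $\mathcal E^{\mathsf{raw}}(x)\ge\gamma$.

**Regions.** We take $\mathcal S=\{f_1,\dots,f_k\}$, with each feature ranging over $[0,N)$ and all thresholds in $[N]$. We set $v=0$ and $\varepsilon=N$; rescaling the features gives any other $\varepsilon>0$. The regions are represented by the points of $X=[N]^k$. A *product set* is a nonempty set $B_1\times\dots\times B_k\subseteq X$. It is a *box* if every side $B_i$ is an interval. A function on $X$ is *additive* if it has the form $\sum_i h_i(x_i)$. These are exactly the scores of ensembles of stumps.

**Complete Skeleton.** For $D\le k$, the skeleton $\mathcal K_D$ has one tree for each set $U$ of $D$ coordinates and each $\alpha\in[N]^U$. This tree tests the guards $f_i<\alpha_i$ for $i\in U$ in turn, and stops at the first that holds. So $\mathcal K_D$ has $O(N^D)$ trees of depth $D$.

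**Lemma 1.** Every function $\sum_{|U|=D}e_U(x_U)$ on $X$ is the score of an ensemble with skeleton $\mathcal K_D$. Each leaf value is a signed sum of at most $2^D$ values of one $e_U$.

*Proof.* The last leaf of tree $(U,\alpha)$ is reached iff $x_U\ge\alpha$. Give it the value $\sum_{W\subseteq U}(-1)^{|W|}e_U(\alpha-\mathbf 1_W)$, where $e_U$ is zero at points with a negative coordinate. Give all other leaves the value 0. The sum over $\alpha\le x_U$ telescopes to $e_U(x_U)$. □

## 3 ENCODINGS AND REFUTATIONS FOR DTES

We now specify what the modeller and the solver may do.

**Definition 1 (Encoding).** An *encoding* of a skeleton consists of:

1. an arbitrary map $w:X\to\mathbb R^p$, whose $p$ coordinates are the *variables*;
2. a list of $m$ linear inequalities that hold at every $w(x)$;
3. a subvector $z$ of *integer variables*, with $z(x)$ integral for all $x$;
4. for each choice of leaf values, an affine function $\varphi$ with $\varphi(w(x))=\mathcal E^{\mathsf{raw}}(x)$ for all $x$.

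Only $\varphi$ depends on the leaf values. An equation counts as two inequalities. The encoding is *additive* if every coordinate of $z(x)$ is an additive function of $x$.

The MILP consists of these constraints and the *gap constraint* $\varphi\ge\gamma$. To establish insensitivity, the solver must show that it is infeasible.

**Definition 2 (Refutation).** A *$d$-cut* is a linear inequality that involves at most $d$ variables and holds at every $w(x)$. A *$d$-refutation of length $J$* is a list of polyhedra $P_1,\dots,P_J$ in the space of integer variables such that:

1. every $z(x)$ lies in some $P_j$;
2. for each $j$, the inequalities of the encoding, the conditions $z\in P_j$ and $\varphi\ge\gamma$, and some finite set of $d$-cuts have no common real solution.

The polyhedra and the cuts may depend on the leaf values.

**Comparison with Branch-and-Bound.** A general branch-and-bound tree splits each node by a disjunction "$\pi\cdot z\le\pi_0$ or $\pi\cdot z\ge\pi_0+1$", with $\pi,\pi_0$ integral. It proves infeasibility when the linear relaxation at every leaf is infeasible. Its leaves then form a refutation, so a lower bound on length bounds the number of leaves. Refutations are more permissive than trees: their polyhedra may overlap, and no proof of condition 1 is required.

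A *guard refutation* is one that comes from a tree whose disjunctions all have the form "$z_{i,a}\le0$ or $z_{i,a}\ge1$". Here the *guard variable* $z_{i,a}(x)$ is the indicator of $x_i<a$.

**Example 1.** The MILP of Anonymous (2026) has binary guard variables and continuous leaf indicators, and $\varphi$ weights the latter by the leaf values. It is an additive encoding, with $p,m=O(N^D)$ on $\mathcal K_D$. Fixing all the guards determines the leaf indicators. Hence REGENUM gives a refutation of length $N^k$ for every insensitive instance.

## 4 HARDNESS OF REFUTING LOCAL SENSITIVITY

In this section, we show that one distribution of ensembles is hard for every additive encoding. Complete proofs are in Appendix A. For an encoding with $m$ inequalities and an integer $d\ge0$, put
$$\lambda=\ln(m+1)+(d+1)\ln N.$$

**Theorem 2.** Fix $k\ge3$ and $g\in[0,1/2)$. For every $N$ there is a distribution over locally insensitive ensembles with skeleton $\mathcal K_3$ such that the following holds. For every additive encoding of $\mathcal K_3$ with $p$ variables and $m$ inequalities, and every $d\geq 0$, with probability $1-O(1/N)$ every $d$-refutation has length
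$$\Omega\!\left(\frac{N^k}{p\,\lambda^k}\right).$$
The leaf values are bounded in terms of $k$ and $g$, and are integers when $g=0$.

*Proof (sketch).* For each ordered pair $i\ne j$, draw a random table $y_{ij}:[N]^2\to\{-1,0,1\}$. The amount by which the score falls short of $\gamma$ is proportional to
$$G(x)=1+\kappa\sum_{i=1}^k\Big(\sum_{j\ne i}y_{ij}(x_i,x_j)\Big)^2,\tag{1}$$
where $\kappa$ is a large constant.

Each polyhedron of a refutation yields, by duality, an identity $G=\ell+\Gamma$. Here $\ell$ is additive and $\Gamma$ is a nonnegative combination of at most $p+1$ constraint slacks. Since $\ell\le G$ is bounded above, the set where $\ell\geq0$ is covered by constantly many product sets, on each of which $\ell$ is nearly constant. This removes the coefficients of the disjunctions from the argument.

These product sets are chosen with knowledge of the tables. However, a product set whose longest side has size $h$ is described by $O(h\log N)$ bits. We use the square in (1) indexed by that side. After setting aside $O(h\lambda)$ entries, its tables behave randomly on the level sets of every slack. A sunflower argument then shows that each slack can account for only $O(\lambda^k)$ points. So one polyhedron handles $O(p\lambda^k)$ points of a target set of size $\Omega(N^k)$. □

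For ordinary branching, a simpler distribution suffices, and the depth drops to two.

**Theorem 3.** Fix $k\ge3$ and $g\in[0,1/2)$. The statement of Theorem 2 holds with $\mathcal K_2$ in place of $\mathcal K_3$, for guard refutations in any encoding that has the guard variables.

Both theorems depend on $m$ only through its logarithm. Substituting into $\lambda$ gives the following.

**Corollary 4.** In the settings of Theorems 2 and 3, the worst-case length is

1. $\Omega(N^k/(p\log^kN))$, if $m$ is bounded by a fixed polynomial in $N$ and $d$ is constant;
2. at least $N^{k-o(1)}/p$, if $m\le2^{N^{o(1)}}$ and $d\le N^{o(1)}$.

## 5 AN ALGORITHM MATCHING THE LOWER BOUNDS

In this section, we show that the trade-off is attained for every size budget. We cut $X$ into boxes of side at most $b$. A point of such a box is determined by its residues modulo $b$. Hence a single distribution over residues can serve all the boxes.

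**Residue encoding.** Let the trees have depth at most $D\le k$, and let $1\le b\le N$. The integer variables are the guard variables. There are nonnegative continuous variables $\nu(r)$ for $r\in[b]^k$, and $\mu_U(\alpha)$ for $|U|=D$ and $\alpha\in[N]^U$. For all such $U$, all $\sigma\in[b]^U$, $i\in U$ and $a\in[N]$, we impose
$$\sum_r\nu(r)=1,\qquad \sum_{\alpha\equiv\sigma\ (\mathrm{mod}\ b)}\mu_U(\alpha)=\sum_{r:\,r_U=\sigma}\nu(r),\qquad \sum_{\alpha:\,\alpha_i<a}\mu_U(\alpha)=z_{i,a}.$$
In $w(x)$, the distributions $\nu$ and $\mu_U$ are point masses at $x\bmod b$ and $x_U$. Reaching a given leaf depends on at most $D$ features, so the score has the form $\sum_Ue_U(x_U)$. We set $\varphi=\sum_{U,\alpha}e_U(\alpha)\mu_U(\alpha)$.

**Theorem 5.** Let $1\le D\le k$ and $N^D\le P\le N^k$. Every skeleton of depth at most $D$ with thresholds in $[N]$ has an additive encoding with $O(P)$ variables and inequalities, in which every insensitive instance has a guard refutation of length $O(N^k/P)$ without cuts.

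*Proof.* Use the residue encoding with $b=\lfloor P^{1/k}\rfloor$. Its size is $O(N^D+b^k)=O(P)$. Branch on the guards at multiples of $b$ until each coordinate is confined to at most $b$ consecutive values. This gives $\lceil N/b\rceil^k=O(N^k/P)$ leaves.

Consider a real solution of the constraints at a leaf with box $B$. The third equation forces each $\mu_U$ to be supported on $\prod_{i\in U}B_i$. The second then forces $\nu$ to be supported on the residues of points of $B$. Reduction modulo $b$ is injective on every $B_i$. So $\nu$ defines a distribution on $B$ whose marginals are the $\mu_U$. Therefore $\varphi$ is an average of scores, and $\varphi<\gamma$. □

Taking $P=N^D$ shows what can be achieved at the size of the existing MILP.

**Corollary 6.** Among additive encodings of $\mathcal K_D$ of size $O(N^D)$, and with cuts of constant support, the best worst-case number of branch-and-bound leaves lies between $\Omega(N^{k-D}/\log^kN)$ and $O(N^{k-D})$. This holds for $D=3$ with general disjunctions, and for $D=2$ with branching on guards.

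## 6 CONCLUSION

For a fixed number of varying features, we determined the worst-case trade-off between the size of an additive encoding and the length of its search, up to a polylogarithmic factor. At depth three, general disjunctions and sparse cuts do not improve the exponent that branching on guards achieves.

These are lower bounds for a class of MILP methods, not for all algorithms. They do not cover branching on leaf variables, semidefinite relaxations, or reformulations that depend on the leaf values. Nor do they cover cuts on continuous variables that depend on the leaf values and are dense or not globally valid. Some restriction on cuts is necessary, since the valid inequality $\varphi\le\max_x\mathcal E^{\mathsf{raw}}(x)$ ends the search at once. We leave open whether Theorem 2 holds at depth two.

## A DEFERRED PROOFS

We use four standard facts.

- **Farkas and Carathéodory.** An affine function that is nonnegative on a nonempty polyhedron $\{s_1\ge0,\dots,s_q\ge0\}\subseteq\mathbb R^p$ is a nonnegative constant plus a nonnegative combination of the $s_t$. A nonnegative combination of affine functions on $\mathbb R^p$ can be rewritten as a nonnegative combination of at most $p+1$ of them.
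- **Sauer–Shelah.** Strict affine inequalities on $\mathbb R^d$ cut out at most $(n+1)^{d+1}$ subsets of any $n$ points.
- **Hoeffding.** A sum of $n$ independent $[0,1]$-valued variables deviates from its mean by at least $t$, in a given direction, with probability at most $e^{-2t^2/n}$.
- **Erdős & Rado (1960).** Among more than $n!(L-1)^n$ distinct sets of size $n\geq1$, there are $L$ whose pairwise intersections all coincide.

### Proof of Theorem 2

**The ensemble.** Put $\rho=3^{-k(k-1)}$ and $\kappa=1+32/\rho^2$. Draw all entries $y_{ij}(a,b)$ independently and uniformly from $\{-1,0,1\}$. Define $G$ by (1), and let
$$\mathcal E^{\mathsf{raw}}=\gamma-(2\gamma+1)G.\tag{2}$$
After expanding the squares, each term depends on at most three coordinates. By Lemma 1, (2) is realized on $\mathcal K_3$ with leaf values as claimed. We have $1\le G\le M:=1+\kappa k^3$. So every score is below $-\gamma$, and the instance is insensitive. The *target set* is
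$$T=\{x\in X: y_{ij}(x_i,x_j)=0\text{ for all }i\ne j\}.$$
On $T$ we have $G=1$.

**Slacks and parameters.** Fix the encoding and $d$. Every refutation has length at least 1, so we may assume $p\le N^k$. By Lemma 1, every function of $x_1$ is an affine function of $w(x)$. Hence $p+1\ge N$.

A *slack* is a function $x\mapsto s(w(x))$, where $s\ge0$ is an inequality of the encoding or a $d$-cut. Slacks are nonnegative on $X$. Let $\mathcal A$ be the family of all sets on which some slack exceeds some real number. This family does not depend on the tables. Counting supports and applying Sauer–Shelah gives
$$|\mathcal A|\le m(N^k+1)+p^d(N^k+1)^{d+1}.$$
Define
$$L=\big\lceil2\rho^{-2}\ln(6^kN^{3k+1}|\mathcal A|)\big\rceil,\qquad R=k^4L/\rho.$$
Then $L,R=O(\lambda)$, and
$$6^kN^{3k}|\mathcal A|\,e^{-\rho^2L/2}\le\frac1N,\qquad R\ge\frac{4kL}{\rho},\qquad R\ge\frac{4k^4\ln N}{\rho^2}.\tag{3}$$
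If $N<R$, the claimed bound is at most a constant. So we may assume $N\ge R$.

We first turn a refutation into a cover of $T$. Call a product set $B$ *certified* if some nonnegative combination $\Gamma$ of at most $p+1$ slacks satisfies
$$G-2\le\Gamma\le G+1\quad\text{on }B.$$
Product subsets of a certified set are certified.

**Lemma 7.** If there is a $d$-refutation of length $J$, then $T$ is covered by at most $(kM+1)^kJ$ certified product sets.

*Proof.* Take a polyhedron $P_j$ that contains some $z(x)$. The inequalities of the encoding, the cuts used for $P_j$, and the condition $z\in P_j$ define a polyhedron that contains $w(x)$. The affine function $(\gamma-\varphi)/(2\gamma+1)$ is positive on it. Apply Farkas' lemma and evaluate at all the points $w(x)$, $x\in X$. By (2), we obtain
$$G=\ell+\Gamma\quad\text{on all of }X.\tag{4}$$
Here $\Gamma$ collects the inequalities of the encoding and the cuts. By Carathéodory, it is a nonnegative combination of at most $p+1$ slacks. The function $\ell$ collects the constant and the inequalities of $P_j$. It is additive because the encoding is, and $\ell(x)\ge0$ whenever $z(x)\in P_j$. Since $\Gamma\ge0$, we also have $\ell\le G\le M$ on $X$.

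An additive function is maximized coordinate by coordinate. So we can write $\ell(x)=\max_X\ell-\sum_ih_i(x_i)$ with all $h_i\ge0$. If $\ell(x)\ge0$, then every $h_i(x_i)$ lies in $[0,M]$. Fixing the values $\lfloor kh_i(x_i)\rfloor$ therefore covers $\{\ell\ge0\}$ by at most $(kM+1)^k$ product sets. On each of them, $\ell$ varies by at most 1.

Keep those that contain a point of $T$ with $\ell\ge0$. At such a point, $0\le\ell\le G=1$. So $-1\le\ell\le2$ throughout the product set, which is certified by (4). Taking the union over $j$ covers $T$. □

Next we give a criterion for a certified set to be small.

**Lemma 8.** Let $B$ be certified, let $\tau\geq0$, and let $Y_0,Y_1\subseteq B$. Suppose that $G=1$ on $Y_0$, that $G=1+\kappa$ on $Y_1$, that $|Y_1|\ge\rho|B|/4$, and that
$$|A\cap Y_0|\ge\frac\rho2\big(|A\cap Y_1|-\tau\big)\quad\text{for all }A\in\mathcal A.\tag{5}$$
Then $|B|\le8(p+1)\tau/\rho$.

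*Proof.* Write $\Gamma=\sum_t\Gamma_t$, where there are at most $p+1$ terms and each is a positive multiple of a slack. Let $\bar\Gamma_t=\min(\Gamma_t,\kappa-1)$. For any $Y\subseteq X$,
$$\sum_{x\in Y}\bar\Gamma_t(x)=\int_0^{\kappa-1}|\{\Gamma_t>\theta\}\cap Y|\,d\theta.$$
The sets $\{\Gamma_t>\theta\}$ belong to $\mathcal A$. Moreover, $\sum_t\bar\Gamma_t\le2$ on $Y_0$, and $\sum_t\bar\Gamma_t\ge\min(\Gamma,\kappa-1)=\kappa-1$ on $Y_1$. Integrating (5) and summing over $t$ gives
$$2|B|\ \ge\ \frac\rho2(\kappa-1)\Big(\frac{\rho|B|}4-(p+1)\tau\Big)\ =\ 4|B|-\frac{16(p+1)\tau}{\rho}.$$
Rearranging proves the lemma. □

The next two lemmas supply the hypotheses of Lemma 8. Each holds for all product sets simultaneously, including those chosen after the tables are drawn.

**Lemma 9.** With probability $1-O(1/N)$, the following holds. Let $B$ be any product set, and let $I$ be any set of coordinates with $|B_i|\ge R$ for all $i\in I$. Then every assignment of values to $(y_{ij}(x_i,x_j))_{i,j\in I,\,i\ne j}$ is attained by at least $\rho|B|/2$ points $x\in B$.

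*Proof.* Fix $i<j$ and a pair of values. Let $e(a,b)$ indicate that $(y_{ij}(a,b),y_{ji}(b,a))$ equals this pair. These indicators are independent with mean $1/9$. For sets $V,V'\subseteq[N]$ of sizes $n,n'\geq1$, Hoeffding's inequality gives
$$\Big|\sum_{V\times V'}\big(e-\tfrac19\big)\Big|\le\sqrt{2nn'(n+n')\ln N},\tag{6}$$
except with probability $2N^{-4(n+n')}$. There are at most $N^{n+n'}$ such pairs of sets. By a union bound, (6) holds in all cases with probability $1-O(1/N)$. If $i,j\in I$, $V\subseteq B_i$ and $V'\subseteq B_j$, its right side is at most $2|B_i||B_j|\sqrt{(\ln N)/R}$.

The indicator of a given assignment is a product $e_1\cdots e_q$, with one factor for each unordered pair in $I$. We have
$$e_1\cdots e_q-9^{-q}=\sum_{t=1}^q9^{-(t-1)}\big(e_t-\tfrac19\big)e_{t+1}\cdots e_q.$$
Let $e_t$ belong to the pair $\{i,j\}$, and fix all other coordinates. Then $e_{t+1}\cdots e_q$ is the indicator of a possibly empty set $V\times V'\subseteq B_i\times B_j$. So the average of each summand over $B$ has absolute value at most $2\sqrt{(\ln N)/R}$. The total error is at most $k^2\sqrt{(\ln N)/R}\le\rho/2$, by (3). Since $9^{-q}\ge\rho$, the lemma follows. □

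**Sunflowers.** A *sunflower* is a set of $L$ points of $X$ on which each coordinate is either constant or injective. The *canonical decomposition* of $W\subseteq X$ repeatedly removes the lexicographically first sunflower, until none is left. It depends only on $W$.

Suppose $W$ is constant outside a nonempty set $I$ of coordinates. Apply the Erdős–Rado lemma to the sets $\{(i,x_i):i\in I\}$, $x\in W$. If $L$ of these have equal pairwise intersections, the corresponding points form a sunflower. So the canonical decomposition leaves at most $k!L^{|I|}$ points over.

A *frame* $(B,I,c)$ consists of:

- a product set $B$;
- a set $I$ of at least two coordinates, outside which all sides of $B$ are singletons;
- a coordinate $c\in I$ for which $|B_c|$ is largest.

Given a frame, a point $x\in B$ *reads* the entries at positions $(x_c,x_j)$ of the tables $y_{cj}$, for $j\in I\setminus\{c\}$. Its *pattern* $u(x)$ is the vector of their values.

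In a sunflower contained in $B$, call $j\in I\setminus\{c\}$ *moving* if coordinate $c$ or coordinate $j$ is injective. At least one index is moving, since the points are distinct and $|I|\ge2$. For a moving index, the $L$ points read $L$ different entries. For any other index, they all read the same entry. The sunflower is *balanced* if every assignment of values to the moving indices occurs at $\rho L/2$ or more of its points. Each assignment has probability at least $3^{-k}\ge\rho$, independently for the $L$ points. By Hoeffding's inequality,
$$\Pr[\text{a fixed sunflower is unbalanced}]\le3^ke^{-\rho^2L/2}.\tag{7}$$

Let $X_c$ be the set of points with $y_{ij}(x_i,x_j)=0$ for all $i\ne c$ and all $j\ne i$. For a set $Z$ of entries, let $B^Z$ consist of the points of $B\cap X_c$ that read no entry of $Z$.

**Lemma 10.** With probability $1-O(1/N)$, every frame $(B,I,c)$ has a set $Z$ of at most $kL|B_c|$ entries with the following property. For every $A\in\mathcal A$, all sunflowers in the canonical decomposition of $A\cap B^Z$ are balanced.

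*Proof.* Fix $c$ and condition on all tables $y_{ij}$ with $i\ne c$. This fixes $X_c$ and leaves the tables $y_{cj}$ uniform.

For a frame with $|B_c|=h$, run the following process, starting from $Z=\emptyset$. If the decomposition of some $A\cap B^Z$ contains an unbalanced sunflower, add all entries read by that sunflower to $Z$, and repeat. Each step adds at most $kL$ entries. So it suffices to show that, with high probability, no frame allows $h$ steps.

A run of $h$ steps is described by the frame and, for each step, by the set $A$ and the position of the sunflower in the decomposition. Every side of $B$ is a nonempty set of size at most $h$, so there are at most $2^kN^{kh}$ frames. Each step has at most $|\mathcal A|N^k$ descriptions.

A description determines the successive sets $Z$ and the $h$ sunflowers without reference to the values in the tables $y_{cj}$. These sunflowers read pairwise disjoint sets of entries, because each avoids the entries read earlier. Their being unbalanced are therefore independent events. By (7) and (3), the probability that some description has all $h$ sunflowers unbalanced is at most
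$$2^kN^{kh}\big(|\mathcal A|N^k\cdot3^ke^{-\rho^2L/2}\big)^h\le N^{-h}.$$
Summing over $h\ge1$ and $c$ gives at most $k/(N-1)$. □

From now on, assume the conclusions of Lemmas 9 and 10. Call a product set $B$ *clean with free set $I$* if:

- $|B_i|\ge R$ for $i\in I$, and $|B_i|=1$ for $i\notin I$;
- $y_{ij}(x_i,x_j)=0$ throughout $B$ whenever $i\notin I$ or $j\notin I$.

**Lemma 11.** A certified clean set with free set $I$ has at most $8(p+1)k!L^{|I|}/\rho$ points.

*Proof.* If $|I|\le1$, then $|B|\le N\le p+1$. Otherwise, choose $c\in I$ with $|B_c|$ largest, and take $Z$ from Lemma 10. Since $B$ is clean and $B^Z\subseteq X_c$,
$$G(x)=1+\kappa\Big(\sum_{j\in I\setminus\{c\}}u_j(x)\Big)^2\quad\text{for }x\in B^Z.$$
Let $u^*$ be a pattern with one entry 1 and all others 0. Define
$$Y_1=\{x\in B^Z:u(x)=u^*\},\qquad Y_0=\Big\{x\in B^Z:\sum_ju_j(x)=0\Big\}.$$
Then $G=1+\kappa$ on $Y_1$ and $G=1$ on $Y_0$.

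By Lemma 9, at least $\rho|B|/2$ points of $B\cap X_c$ have pattern $u^*$. An entry of $y_{cj}$ is read by at most $|B|/(|B_c||B_j|)\le|B|/(|B_c|R)$ points. By (3), at most $kL|B|/R\le\rho|B|/4$ points read an entry of $Z$. Hence $|Y_1|\ge\rho|B|/4$.

Now take $A\in\mathcal A$ and a sunflower in the decomposition of $A\cap B^Z$ that meets $Y_1$. All its points agree with $u^*$ on the indices that are not moving. Decrease one moving entry of $u^*$ by 1. The result has entries in $\{-1,0,1\}$ and sum zero. As the sunflower is balanced, at least $\rho L/2$ of its points have this pattern, and so lie in $Y_0$. At most $L$ of its points lie in $Y_1$. Summing over the sunflowers gives (5) with $\tau=k!L^{|I|}$. Lemma 8 now applies. □

It remains to pass from arbitrary certified sets to clean ones.

**Lemma 12.** Every certified product set contains $O(p\lambda^k)$ points of $T$.

*Proof.* Initially declare all coordinates free. While some free coordinate $i$ has $|B_i|<R$, split the set according to the value $a$ of $x_i$, and declare $i$ fixed. In the part with $x_i=a$, delete from every other side $B_j$ the values $b$ with $(y_{ij}(a,b),y_{ji}(b,a))\ne(0,0)$. Discard empty parts, and continue in each remaining part.

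No point of $T$ is lost, and all final sets are clean and certified. Each split creates fewer than $R$ parts, so at most $R^f$ final sets have exactly $f$ fixed coordinates. By Lemma 11, the number of points of $T$ is at most
$$\sum_{f=0}^kR^f\cdot\frac{8(p+1)k!L^{k-f}}{\rho}=O(p\lambda^k).\qquad\square$$

Lemma 9, applied to $B=X$, gives $|T|\ge\rho N^k/2$. By Lemmas 7 and 12, a refutation of length $J$ gives $|T|=O(Jp\lambda^k)$. This proves Theorem 2. □

### Proof of Theorem 3

Keep $\rho,\kappa,\mathcal A,L,R$ and the assumptions $p\le N^k$ and $N\ge R$. Draw independent uniform tables $y_i:[N]\to\{-1,0,1\}$, and let
$$G(x)=1+\kappa\Big(\sum_iy_i(x_i)\Big)^2,\qquad T=\{x:y_i(x_i)=0\text{ for all }i\}.$$
By Lemma 1, the score (2) is realized on $\mathcal K_2$ with leaf values as claimed, and the instance is insensitive. Define certified sets as before, using this $G$. Lemma 8 remains valid, since its proof does not use the form of $G$.

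The points whose guard variables satisfy the branching constraints at a leaf form a box. If the box is nonempty, Farkas' lemma gives (4) as before. The branching inequalities are tight on the box, so $\ell$ is a nonnegative constant there. If the box meets $T$, this constant is at most 1. Hence a guard refutation of length $J$ covers $T$ by at most $J$ certified boxes.

The pattern of $x$ is now $(y_i(x_i))_i$, and the moving indices of a sunflower are its injective coordinates. With this meaning of "balanced", (7) still holds. With probability $1-O(1/N)$, both of the following are true.

1. On every interval of length at least $R$, each $y_i$ takes each value on at least a sixth of the positions. The failure probability is at most $3kN^2e^{-R/18}$.
2. For every box $B$ and every $A\in\mathcal A$, all sunflowers in the canonical decomposition of $A\cap B$ are balanced. There are at most $N^{2k}|\mathcal A|N^k$ such sunflowers, so (7) and (3) apply.

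Take a certified box, and suppose that exactly $f$ of its sides are shorter than $R$. Split these sides into singletons, and keep the parts that meet $T$. There are at most $R^f$ such boxes $B$, and in each of them $y_i=0$ on the singleton sides.

If $f=k$, then $|B|=1$. Otherwise, let $u^*$ be 1 on one long side and 0 elsewhere. Let $Y_1$ consist of the points of $B$ with pattern $u^*$, and $Y_0$ of those whose pattern sums to zero. Property 1 gives $|Y_1|\ge6^{-k}|B|\ge\rho|B|$. As in Lemma 11, a balanced sunflower in $B$ that meets $Y_1$ has at least $\rho L/2$ points in $Y_0$. So property 2 gives (5) with $\tau=k!L^{k-f}$. By Lemma 8, $|B|=O(pL^{k-f})$.

Each certified box therefore contains $O(p\lambda^k)$ points of $T$. Property 1 also gives $|T|\ge6^{-k}N^k$. Hence $J=\Omega(N^k/(p\lambda^k))$. □
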